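\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\Jlr}{J_{\mathrm{LRA}}}
\newcommand{\Jlro}{J^*_{\mathrm{LRA}}}
\newcommand{\Jalpo}{J^*_{\mathrm{ALP}}}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Error Bounds for the Linearly Relaxed Approximate Linear Program without Conic Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
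The linearly relaxed approximate linear program (LRALP) for a Markov decision process (MDP) keeps only a few nonnegative combinations of the Bellman inequalities. Its known error bound is finite only if the retained feature vectors conically cover all others, which can require every state even with three basis functions. We prove a stronger bound, with optimal constants, for which it suffices to cover a copy of the feature hull shrunk by a factor above the discount factor. This threshold is also necessary. As a consequence, after a small change of the objective, every basis has a relaxation of size independent of the number of states whose guarantee is within a factor of four of that of the unrelaxed program. For $k$ basis functions, $A$ actions and discount factor $\alpha$, the worst-case size is $A\,(\Theta(1)/(1-\alpha))^{(k-2)/2}$. For polynomial bases in a fixed number of variables the size is polynomial.
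\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) are the standard model for controlling a stochastic system over time \cite{Puter}. In most applications the states are too many to enumerate, and the optimal value function $J^*$ is approximated by a linear combination of $k$ basis functions. The approximate linear program (ALP) of Schweitzer and Seidmann \cite{SchSei} finds the coefficients by minimizing a linear objective subject to the Bellman inequalities. De Farias and Van Roy \cite{ALP} proved that its weighted $1$-norm error is at most $2\eps/(1-\alpha)$, where $\alpha$ is the discount factor and $\eps$ is the best uniform error that the basis allows. The ALP, however, has a constraint for every state-action pair. This paper asks which constraints can be removed without losing such a guarantee.

Constraint sampling \cite{CS} gives one answer, but its analysis needs a sampling distribution derived from an optimal policy and a bounding set for the coefficients. Lakshminarayanan, Bhatnagar and Szepesv\'ari \cite{LBS} removed both requirements. They introduced the linearly relaxed ALP (LRALP) and bounded its error by a multiple of $\eps$ plus a relaxation term. That term is finite exactly when the feature vectors of the retained constraints generate a cone containing the feature vector of every state. If all constraints are kept at a set of states with this property, their bounds combine to $13\eps/(1-\alpha)$. As they observe, the condition can be prohibitive: for the basis $1,s,s^2$ it allows no state to be dropped.

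Shariff and Szepesv\'ari \cite{SS} call such states \emph{core states} and build a simulator-based planner on them. Their linear program has value error at most $10\alpha\eps/(1-\alpha)$ at a query state and policy loss at most $20\alpha\eps/(1-\alpha)^2$. Neu and Okolo \cite{NO} allow an approximate core set, but they need approximate Bellman closedness, and they pay an additive term proportional to the covering error times a bound on the coefficients. For fitted value iteration, Zanette et al.\ \cite{Zan} use anchor states and note that extrapolation of the order of the inverse horizon is tolerable. This is the closest precursor of our condition. Their method fits values at the anchors, which controls errors of both signs, whereas a Bellman inequality controls only one sign. Martinelli et al.\ \cite{Mar} give conditions on the data and the objective under which a linear program with sampled Bellman constraints is bounded. Outside linear programming, the planner of Weisz et al.\ \cite{Wei} needs no core states, at a query cost exponential in the number of actions.

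Our main contribution is an error bound for the LRALP that does not need a conic cover. The new ingredient is to use the optimality of the solution, in addition to its feasibility, when bounding it from below. The objective then supplies the control that the inequalities lack. It suffices to cover the convex hull of the feature vectors after shrinking it by a factor $\sigma>\alpha$ toward the feature vector of the objective. The constants in the bound are optimal for every $\alpha$ and $\sigma$. At $\sigma=1$, which is the setting of \cite{LBS}, the constant $13$ becomes $4+2\alpha$. We also show that the threshold $\alpha$ is necessary for every basis, objective and constraint matrix. Finally, we show that every basis has a shrunken cover of size independent of the number of states, and we determine the worst-case size up to a factor $\mathrm{e}^{O(k)}$.

\section{Background}
This section fixes notation, which mostly follows \cite{LBS}. An MDP has a set $\S$ of $S$ states and a set $\A$ of $A$ actions, both finite, and a discount factor $\alpha\in(0,1)$. Action $a$ has a reward vector $g_a\in[0,1]^S$ and a stochastic matrix $P_a$, and we put $T_aJ=g_a+\alpha P_aJ$. A \emph{policy} is a map $u:\S\to\A$. It defines $g_u$, $P_u$ and $T_u$ by using action $u(s)$ in row $s$, and its value function $J_u$ is the fixed point of $T_u$. The optimal value function $J^*=\max_uJ_u$ is the unique solution of $J=\max_aT_aJ$, and there is a policy $u^*$ with $T_{u^*}J^*=J^*$ \cite{Puter}. Maxima, inequalities and positive parts $x^+=\max(x,0)$ are componentwise. We write $e_s$ for the unit vector of state $s$ and $\one$ for the all-ones vector.

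\section{The Linearly Relaxed ALP}
In this section we recall the program and the bound that we improve. Let $\Phi\in\R^{S\times k}$ have the basis functions as its columns, let $\phi(s)^\top$ be its row for state $s$, and let $V$ be its column span. For $J\in\R^S$, let $EJ\in\R^{SA}$ consist of $A$ copies of $J$, and let $HJ\in\R^{SA}$ consist of the vectors $T_aJ$, $a\in\A$. Given a nonzero $c\in\R_+^S$ and a matrix $W\in\R_+^{SA\times m}$ with nonzero columns, the program is
\begin{equation}\tag{LRALP}
\min\{\,c^\top J\,:\,J\in V,\ W^\top EJ\ge W^\top HJ\,\}.
\end{equation}
It has $k$ variables and $m$ constraints, and $\Jlr$ denotes an arbitrary solution. We say that $W$ \emph{selects} $\S_0\subset\S$ if its columns are the unit vectors of the pairs in $\S_0\times\A$. Selecting $\S$ gives the ALP.

As in \cite{ALP,LBS}, we assume throughout that $V$ contains a strictly positive \emph{Lyapunov function} $\psi$: for some $\beta<1$,
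\begin{equation}\label{eq:lyap}
\alpha P_a\psi\le\beta\psi\qquad\text{for all }a\in\A.
\end{equation}
If $\one\in V$, one can always take $\psi=\one$ and $\beta=\alpha$. We put
\[
\norm{f}_{1,c}=c^\top|f|,\qquad \norm{f}_{\infty,\psi}=\max_s\frac{|f(s)|}{\psi(s)},\qquad
\eps=\min_{J\in V}\norm{J^*-J}_{\infty,\psi}.
\]

The bound of \cite{LBS} involves the set $\F=\{J\in V:W^\top EJ\ge W^\top HJ^*\}$ and the functions
\[
\Jlro(s)=\inf\{J(s):J\in\F\},\qquad \Jalpo(s)=\min\{J(s):J\in V,\ J\ge J^*\}.
\]
Theorem~IV.1 there states that
\begin{equation}\label{eq:old}
\norm{J^*-\Jlr}_{1,c}\le\frac{2c^\top\psi}{1-\beta}\Big(2.5\,\eps+\norm{\Jalpo-\Jlro}_{\infty,\psi}\Big).
\end{equation}
We have made one correction here. The arXiv version of \cite{LBS} defines $\Jlro$ with $W^\top EJ^*$ in place of $W^\top HJ^*$, while its proof uses the latter. The two definitions agree when $W$ selects states, but in general the correction is needed. For example, take one state, two actions with rewards $0$ and $1$, and let $W$ add up the two constraints. Then $\Jlr=J^*/2$, while the uncorrected bound is zero.

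\section{Main Results}
This section states the error bound, shows that its hypothesis is necessary, and then counts the constraints that the hypothesis requires.

For $f\in\R^S$, a nonzero $\mu\in\R_+^S$ and $\sigma\in[0,1]$, define
\[
\av{f}{\mu}=\frac{\mu^\top f}{\mu^\top\psi},\qquad
M(f)=\max_s\frac{f(s)}{\psi(s)},\qquad
M_\sigma(f)=\sigma M(f)+(1-\sigma)\av{f}{c}.
\]
All three are monotone in $f$ and increase by $t$ when $t\psi$ is added to $f$. Also $\av{f}{\mu}\le M(f)$. We measure the effect of the relaxation by
\[
\delta_\sigma=\sup_{J\in\F}\big(M_\sigma(J^*-J)\big)^+\in[0,\infty].
\]
Since $M_\sigma\le M$ and $J^*\le\Jalpo$, we have
\begin{equation}\label{eq:compare}
\delta_\sigma\le\delta_1=\norm{(J^*-\Jlro)^+}_{\infty,\psi}\le\norm{\Jalpo-\Jlro}_{\infty,\psi}.
\end{equation}

The following geometric condition controls $\delta_\sigma$. Let $z(\mu)=\Phi^\top\mu/\mu^\top\psi$, and call $K=\conv\{z(e_s):s\in\S\}$ the \emph{feature hull}. A column $w$ of $W$ \emph{agrees} with a policy $u$ if $w(s,a)=0$ whenever $a\ne u(s)$. Let $\U_u$ be the set of state marginals $E^\top w$ of the columns that agree with $u$. If $W$ selects $\S_0$, then $\U_u=\{e_s:s\in\S_0\}$ for every $u$.

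\begin{definition}
The matrix $W$ is a \emph{$\sigma$-cover} (for the objective $c$) if, for every policy $u$,
\[
\sigma K+(1-\sigma)z(c)\subset\conv\{z(\mu):\mu\in\U_u\}.
\]
\end{definition}

Since $r^\top z(\mu)=\av{\Phi r}{\mu}$, comparing support functions shows that the inclusion is equivalent to
\begin{equation}\label{eq:coverf}
M_\sigma(f)\le\max_{\mu\in\U_u}\av{f}{\mu}\qquad\text{for all }f\in V,
\end{equation}
where $\max\emptyset=-\infty$. Let $V_0=\{q\in V:\min_sq(s)=0\}$. Substituting $q=M(f)\psi-f$ gives a third equivalent form,
\begin{equation}\label{eq:coverq}
\min_{\mu\in\U_u}\av{q}{\mu}\le(1-\sigma)\av{q}{c}\qquad\text{for all }q\in V_0.
\end{equation}
For matrices that select states, a $1$-cover is a conic cover in the sense of \cite{LBS}, or a core set in the sense of \cite{SS}.

\begin{theorem}[Sharp Error Bound for LRALP]\label{thm:main}
Let $\beta\le\sigma\le1$ and $\kappa=1+\frac{1-\sigma}{1-\beta}\in[1,2]$.

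\noindent(a) If $\delta_\sigma<\infty$, then the LRALP has a solution, and every solution satisfies
\begin{equation}\label{eq:value}
-\frac{c^\top\psi}{1-\beta}\,\delta_\sigma\le c^\top(\Jlr-J^*)\le\frac{2c^\top\psi}{1-\beta}\,\eps.
\end{equation}
If moreover $\sigma>\beta$, then
\begin{equation}\label{eq:main}
\norm{J^*-\Jlr}_{1,c}\le\frac{2c^\top\psi}{\sigma-\beta}\,(\kappa\eps+\delta_\sigma).
\end{equation}

\noindent(b) If $W$ is a $\sigma$-cover, then $\delta_\sigma\le2\eps$. If moreover $\sigma>\beta$, then
\begin{equation}\label{eq:maincover}
\norm{J^*-\Jlr}_{1,c}\le\frac{2c^\top\psi}{\sigma-\beta}\,(2+\beta\kappa)\,\eps.
\end{equation}

\noindent(c) Both norm bounds are sharp. Let $0<\alpha<\sigma\le1$ and $\eps,\gamma\in[0,1/8]$. There are two families of five-state instances with $\psi=\one$, $\beta=\alpha$, $c^\top\one=1$, approximation error $\eps$ and a unique solution. In the first, $\delta_\sigma\le\gamma$ and the error tends to $2(\kappa\eps+\gamma)/(\sigma-\alpha)$. In the second, $W$ is a $\sigma$-cover and the error tends to the right-hand side of \eqref{eq:maincover}.
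\end{theorem}

The proof is in Section~\ref{sec:proof}. By \eqref{eq:compare}, the case $\sigma=1$ of \eqref{eq:main} gives \eqref{eq:old} with $2.5$ replaced by $1$. This confirms the suspicion in \cite{LBS} that the larger coefficient came from the analysis. For the ALP we have $\delta_1=0$, and we recover the bound $2c^\top\psi\,\eps/(1-\beta)$ of \cite{ALP} exactly. The main gain, however, comes from $\sigma<1$, where the new bounds can be finite although \eqref{eq:old} is infinite. Note also that for any $\beta$-cover, the optimal \emph{value} has error at most $2c^\top\psi\,\eps/(1-\beta)$, the same guarantee as with all constraints present.

The next theorem shows that no guarantee survives below the threshold, even when $J^*$ is represented exactly.

\begin{theorem}[Necessity of the Cover Condition]\label{thm:nec}
Fix $\S$, $\A$, $\alpha$, $\Phi$, $c$ and $W$, with $\psi=\one\in V$ and $\beta=\alpha$.

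\noindent(a) If $W$ is not an $\alpha$-cover, there is an MDP with $\eps=0$ for which the optimal value of the LRALP is less than $c^\top J^*$. If $W$ selects states, this LRALP is unbounded.

\noindent(b) If $W$ is an $\alpha$-cover but not a $\sigma$-cover for any $\sigma>\alpha$, there is an MDP with $\eps=0$ for which the LRALP has a solution other than $J^*$.
\end{theorem}
\begin{proof}
Suppose that a policy $u$ and a function $f\in V$ satisfy
\begin{equation}\label{eq:witness}
\av{f}{\mu}\le\alpha M(f)\qquad\text{for all }\mu\in\U_u.
\end{equation}
Let every transition lead to one fixed maximizer of $f$. Let $g_a(s)$ be $1$ if $a=u(s)$ and $0$ otherwise. Then $J^*=\one/(1-\alpha)\in V$, and $J=J^*-\lambda f$ satisfies
\[
(EJ-HJ)(s,a)=1-g_a(s)+\lambda\big(\alpha M(f)-f(s)\big).
\]
By \eqref{eq:witness}, the constraint of a column that agrees with $u$ holds for all $\lambda\ge0$. Every other constraint holds strictly at $\lambda=0$. Hence $J$ is feasible for small $\lambda>0$. If $W$ selects $\S_0$, then $f\le\alpha M(f)$ on $\S_0$, and $J$ is feasible for all $\lambda\ge0$.

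For (a), take $u$ and $f$ that violate \eqref{eq:coverf} with $\sigma=\alpha$. Adding a constant to $f$ preserves the violation, so assume $c^\top f=0$. Then the finitely many inequalities \eqref{eq:witness} are strict. After adding a small positive constant to $f$ they still hold, and $c^\top f>0$. Since $c^\top J=c^\top J^*-\lambda c^\top f$, both claims follow.

For (b), take $\sigma_j\downarrow\alpha$ and pairs $(u_j,f_j)$ that violate \eqref{eq:coverf} with $\sigma=\sigma_j$. The sets $\U_{u_j}$ are nonempty, so $f_j$ is not constant. We may therefore assume $c^\top f_j=0$ and $\norm{f_j}_\infty=1$. Along a subsequence, $u_j=u$ and $f_j\to f$. The limit is nonzero and satisfies \eqref{eq:witness} and $c^\top f=0$. By Theorem~\ref{thm:main}, the optimal value for the MDP above is $c^\top J^*$. Thus $J^*-\lambda f$ is a solution for small $\lambda>0$.
\end{proof}

Together, the two theorems characterize the relaxations that are accurate on all MDPs. The error of the optimal value is bounded by a multiple of $\eps$ if and only if $W$ is an $\alpha$-cover. For strictly positive $c$, the same is true of $\norm{J^*-\Jlr}_{1,c}$ if and only if $W$ is a $\sigma$-cover for some $\sigma>\alpha$.

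How large must such a cover be? A conic cover must contain every vertex of $K$, and there may be $S$ of them. The room between $\beta$ and $1$ removes this dependence on $S$.

\begin{theorem}[Small Relaxations for Every Basis]\label{thm:size}
Given $\Phi$, a strictly positive $\psi\in V$ and $\beta\in(0,1)$, there are a set $\S_0\subset\S$ and a vector $c_0\in\R^S_+$ with $c_0^\top\psi=1$ that have the following property. For every MDP satisfying \eqref{eq:lyap} and every $c$, the LRALP that selects $\S_0$ and has objective $c'=0.9\,c+0.1\,(c^\top\psi)\,c_0$ has a solution, and every solution satisfies
\[
\norm{J^*-\Jlr}_{1,c}\le\frac{8c^\top\psi}{1-\beta}\,\eps.
\]
For an absolute constant $C$, the size of $\S_0$ can be taken to be at most
\begin{enumerate}
\item[(i)] $\big(C/(1-\beta)\big)^{(k-2)/2}$ for any basis with $k\ge3$, and $2$ if $k\le2$;
\item[(ii)] $\big(Cdk^2/(1-\beta)\big)^n$ if $\S\subset\R^n$ and the basis functions are polynomials of degree at most $d$, where $d\ge1$;
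\item[(iii)] $Cdk/\sqrt{1-\beta}$ in the setting of (ii) with $n=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta=(1-\beta)/100$. It suffices to find $\S_0$ and $c_0$ such that
\begin{equation}\label{eq:goal}
\min_{s\in\S_0}q(s)/\psi(s)\le\theta\,c_0^\top q\qquad\text{for all }q\in V_0.
\end{equation}
Indeed, $c'^\top\psi=c^\top\psi$, so $c_0^\top q\le10\av{q}{c'}$ for $q\in V_0$. By \eqref{eq:coverq}, selecting $\S_0$ then gives a $\sigma$-cover for $c'$ with $\sigma=1-10\theta$. Here $\kappa=1.1$ and $\sigma-\beta=0.9(1-\beta)$. Since $c\le c'/0.9$, the bound \eqref{eq:maincover} gives the claim with the constant $2\cdot3.1/0.81<8$.

(i) Write $\psi=\Phi r_0$. Then $r_0^\top x=1$ on $K$, so $K$ has dimension $D\le k-1$. If $D\le1$, take one state for each vertex of $K$ and any $c_0$. Otherwise we use the theorem of Nasz\'odi, Nazarov and Ryabogin \cite{NNR}: there is an absolute constant $C_0$ such that, for every $D$-dimensional convex body $K$ with centroid $z_0$ and every $\theta\in(0,1/2)$, some polytope $Q$ with at most $C_0^D\theta^{-(D-1)/2}$ vertices satisfies $(1-\theta)K+\theta z_0\subset Q\subset K$.

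Since $z_0\in K$, we can write $z_0=z(c_0)$ with $c_0\ge0$ and $c_0^\top\psi=1$. By Carath\'eodory's theorem, each vertex of $Q$ is a convex combination of at most $k$ points $z(e_s)$. Let $\S_0$ collect these states. Taking $C_0\ge1$, we get $|\S_0|\le kC_0^{k-1}\theta^{-(k-2)/2}$, which has the stated form for $k\ge3$. Now let $q=\Phi r\in V_0$ vanish at $s$. The point $x=(1-\theta)z(e_s)+\theta z_0$ lies in $\conv\{z(e_{s'}):s'\in\S_0\}$ and has $r^\top x=\theta c_0^\top q$. This gives \eqref{eq:goal}.

(ii) After dropping redundant basis functions, we may assume that $\Phi$ has rank $k$. As in the classical construction of Fekete points, choose states $s_1,\dots,s_k$ that maximize $|\det(z(e_{s_1}),\dots,z(e_{s_k}))|$. Define $\ell(s)\in\R^k$ by $z(e_s)=\sum_i\ell_i(s)z(e_{s_i})$. Cramer's rule gives $|\ell_i(s)|\le1$. Also $\ell_i\psi\in V$, because $\ell_i(s)$ is a linear function of $\phi(s)/\psi(s)$. Put $c_0=k^{-1}\sum_ie_{s_i}/\psi(s_i)$. For $q\in V_0$, the vector $v$ with entries $v_i=q(s_i)/\psi(s_i)\ge0$ satisfies
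\begin{equation}\label{eq:lagr}
q(s)/\psi(s)=v^\top\ell(s),\qquad \norm{v}_1=k\,c_0^\top q.
\end{equation}

Take a translate of the grid $(\theta/k)\mathbb{Z}$ that avoids all the values $\ell_i(s)$. The functions $(\ell_i-t)\psi$, with $i\le k$ and $t$ a grid point in $[-1,1]$, are at most $3k^2/\theta$ polynomials of degree at most $d$, and none of them vanishes at a state. Warren's theorem \cite{War} says that $N\ge n$ real polynomials of degree at most $d$ in $n$ variables realize at most $(4\mathrm{e}dN/n)^n$ sign vectors in $\{-,+\}^N$. Repeating polynomials if there are fewer than $n$, we see that the states realize at most $(12\mathrm{e}dk^2/\theta)^n$ sign vectors. Let $\S_0$ contain one state for each. If $q(s)=0$ and $s'\in\S_0$ has the same sign vector as $s$, then $\norm{\ell(s')-\ell(s)}_\infty\le\theta/k$. Now \eqref{eq:lagr} gives \eqref{eq:goal}.

(iii) Keep $\ell$ and $c_0$ from (ii). Consider the polygonal path through the points $\ell(s)$ in increasing order of $s$, with edges of length zero discarded. We subdivide it by both length and turning angle, a standard device in convex approximation \cite{Dud}.

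For almost every $t\in[-1,1]$, the sequence $\ell_i(s)-t$ has no zero and changes sign at most $d$ times. Integrating over $t$ shows that $\ell_i$ has total variation at most $2d$. So the path has Euclidean length at most $2kd$.

Let $\tau_1,\tau_2,\dots$ be the unit directions of the edges, and let $\xi\in\R^k$ be orthogonal to none of them. Then $\xi^\top\ell=p/\psi$ for a polynomial $p$ of degree at most $d$. Each edge corresponds to an interval between consecutive states, and at most $d$ of these intervals contain a zero of the polynomial $\psi$. For each other edge, the mean value theorem shows that $\xi^\top\tau_j$ has the sign of $p'\psi-p\psi'$ at an interior point of its interval. These edges account for at most $2d$ sign changes of the sequence $\xi^\top\tau_j$, and each exceptional edge adds at most two. For a uniformly random unit vector $\xi$, the sign changes between $j$ and $j+1$ with probability $\angle(\tau_j,\tau_{j+1})/\pi$. So the total turning angle is at most $4\pi d$.

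Mark the two ends of the path. Mark both ends of every edge on which the cumulative length reaches a new positive multiple of $\sqrt\theta$, and every vertex at which the cumulative angle reaches a new positive multiple of $\sqrt\theta/k$. Let $\S_0$ contain one state for each marked vertex, so that $|\S_0|\le2+(4+4\pi)kd/\sqrt\theta$.

Let $q\in V_0$ vanish at $s$, and let $v$ be as in \eqref{eq:lagr}. If the vertex of $s$ is marked, \eqref{eq:goal} is immediate. Otherwise, the piece of the path between the marked vertices on either side of it has length at most $\sqrt\theta$ and turns by at most $\sqrt\theta/k$. Since $v^\top\ell$ is minimal at $s$, the edge entering this vertex has $v^\top\tau_j\le0$. Hence $v^\top\tau_j\le\norm{v}_2\sqrt\theta/k$ on the whole piece. At the next marked vertex we therefore have $v^\top\ell\le\theta\norm{v}_2/k\le\theta c_0^\top q$.
\end{proof}

Theorem~\ref{thm:size} also yields a policy without core states. Let $\psi=\one$ and $\beta=\alpha$. At a state $s$, let $y_a$ be the optimal value of its program for $c=P_a(s,\cdot)^\top$, and let $u(s)$ maximize $g_a(s)+\alpha y_a/0.9$. By \eqref{eq:value} with $\delta_\sigma\le2\eps$, this score equals $(T_aJ^*)(s)$ plus a term independent of $a$, up to an error of $\frac{20}{9}\alpha\eps/(1-\alpha)$. Hence
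\[
J^*-J_u=(I-\alpha P_u)^{-1}(J^*-T_uJ^*)\le\frac{5\alpha\eps}{(1-\alpha)^2}\,\one.
\]
This improves on the bound $20\alpha\eps/(1-\alpha)^2$, which \cite{SS} obtain from a core set.

Some change of the objective is unavoidable in Theorem~\ref{thm:size}. Take the states $0$ and $(\alpha/4)^j$ for $1\le j<S$, the basis $1,s,s^2$, $\psi=\one$ and $c=e_0$. For a state $s\ne0$, the function $q(x)=(1-x/s)^2$ lies in $V_0$, has $c^\top q=1$, and is at least $1-\alpha/2$ at every state other than $s$. By \eqref{eq:coverq}, an $\alpha$-cover has a column with at least a fraction $\alpha/2$ of its mass on $s$. It therefore has at least $\alpha(S-1)/2$ columns.

The powers of $1/(1-\beta)$ in (i) and (iii) cannot be lowered, even with an arbitrary objective and arbitrary nonnegative combinations of the constraints.

\begin{theorem}[Lower Bound on the Number of Constraints]\label{thm:lower}
For all $k\ge3$, $A\ge1$ and $\alpha\in(0,1)$, there are a finite state space and $k$ basis functions, one of them $\one$, with the following property. If $c$ and $W$ are such that the LRALP has optimal value $c^\top J^*$ for every MDP with $\eps=0$, then
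\[
m\ge A\,\big(16(1-\alpha)\big)^{-(k-2)/2}.
\]
For $k=3$, the basis can be taken to be $1,s,s^2$.
\end{theorem}
\begin{proof}
Let $\rho=2\sqrt{1-\alpha}$. Suppose that $\S$ is a subset of a Euclidean space with diameter at most $1$ and pairwise distances greater than $\rho$. Suppose also that $V$ contains $\one$ and the functions $q_s(x)=\norm{x-s}_2^2$, $s\in\S$. We show that $m\ge AS$.

By Theorem~\ref{thm:nec}, $W$ is an $\alpha$-cover with $\psi=\one$. Apply \eqref{eq:coverq} to $q_s$ and the constant policy $a$. This gives a column supported on action $a$ whose marginal $\mu$ has $\av{q_s}{\mu}\le1-\alpha$. No column serves two states $s\ne s'$, because $q_s+q_{s'}\ge\norm{s-s'}_2^2/2>2(1-\alpha)$ everywhere. No column serves two actions, because columns are nonzero. So $m\ge AS$.

Now let $\S$ be a maximal subset with pairwise distances greater than $\rho$ of the sphere $\{x\in\R^{k-1}:\norm{x}_2=1/2\}$, and let $\phi(x)=(1,x)$. On this sphere each $q_s$ is affine, so $q_s\in V$. By maximality, the closed balls of radius $\rho$ around the states cover the sphere. Their projections to $\R^{k-2}$ cover a ball of radius $1/2$, and comparing volumes gives $S\ge(2\rho)^{-(k-2)}$. For the basis $1,s,s^2$, take instead $\lceil1/\rho\rceil$ points of $[0,1]$ with pairwise distances greater than $\rho$.
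\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The proof combines two estimates. Feasibility bounds the largest underestimate of $J^*$ in terms of the objective value, and optimality bounds the objective value. Two devices come from \cite{LBS}: shifting by multiples of $\psi$, and splitting the $1$-norm into a mean and a one-sided part.

By \eqref{eq:lyap} and the nonnegativity of the matrices $P_a$, for all $t\ge0$,
\begin{equation}\label{eq:shift}
J\le J'+t\psi\quad\Longrightarrow\quad HJ\le HJ'+\beta tE\psi.
\end{equation}
Fix $\bar J\in V$ with $\norm{J^*-\bar J}_{\infty,\psi}=\eps$, and let $b=(1+\beta)\eps/(1-\beta)$. The first lemma is the feasible-point construction of \cite{ALP}.

\begin{lemma}\label{lem:feas}
The LRALP is feasible. Every solution satisfies $\av{\bar J-\Jlr}{c}\ge-b$ and $\av{J^*-\Jlr}{c}\ge-2\eps/(1-\beta)$.
\end{lemma}
\begin{proof}
Let $J=\bar J+b\psi\in V$, so that $J\le J^*+(b+\eps)\psi$. By \eqref{eq:shift} and $HJ^*\le EJ^*$,
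\[
HJ\le E\big(J^*+\beta(b+\eps)\psi\big)\le E\big(\bar J+(\eps+\beta b+\beta\eps)\psi\big)=EJ.
\]
So $J$ is feasible, and $c^\top\Jlr\le c^\top J$. Both inequalities follow, since $b+\eps=2\eps/(1-\beta)$.
\end{proof}

The second lemma replaces the fixed-point argument of \cite{LBS}. It is where the threshold $\sigma=\beta$ appears.

\begin{lemma}\label{lem:key}
Let $\beta\le\sigma\le1$ and $\gamma,\gamma'\ge0$. Suppose that $f\in\R^S$ satisfies
\begin{equation}\label{eq:self}
M(f)\le0\qquad\text{or}\qquad M_\sigma(f)\le\beta M(f)+\gamma.
\end{equation}
Then $\av{f}{c}\le\gamma/(1-\beta)$. If in addition $\sigma>\beta$ and $\av{f}{c}\ge-\gamma'/(1-\beta)$, then
\[
\norm{f}_{1,c}\le\frac{c^\top\psi}{\sigma-\beta}\,(2\gamma+\kappa\gamma').
\]
\end{lemma}
\begin{proof}
The second alternative in \eqref{eq:self} reads
\begin{equation}\label{eq:self2}
(\sigma-\beta)M(f)+(1-\sigma)\av{f}{c}\le\gamma.
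\end{equation}
Under either alternative, the first claim follows from $\av{f}{c}\le M(f)$. For the second claim, let $x=\gamma'/(1-\beta)$. Then
\[
M(f)^+\le\frac{\gamma+(1-\sigma)x}{\sigma-\beta}.
\]
This is trivial if $M(f)\le0$, and follows from \eqref{eq:self2} otherwise. Since $|f|=2f^+-f$,
\[
\frac{\norm{f}_{1,c}}{c^\top\psi}\le2M(f)^++x\le\frac{2\gamma+(2-\sigma-\beta)x}{\sigma-\beta}.
\]
It remains to note that $2-\sigma-\beta=\kappa(1-\beta)$.
\end{proof}

\begin{proof}[Proof of part (a)]
Let $J$ be any feasible point of the LRALP, and put $f=J^*-J$ and $t=M(f)$. Suppose that $t>0$. Since $J^*\le J+t\psi$, \eqref{eq:shift} and feasibility give
\[
W^\top HJ^*\le W^\top HJ+\beta tW^\top E\psi\le W^\top E(J+\beta t\psi).
\]
So $J+\beta t\psi\in\F$, and therefore $M_\sigma(f)-\beta t\le\delta_\sigma$. Thus \eqref{eq:self} holds with $\gamma=\delta_\sigma$.

By Lemma~\ref{lem:key}, every feasible point satisfies the lower bound in \eqref{eq:value}. The program is therefore feasible and bounded, so it has a solution. Lemma~\ref{lem:feas} gives the upper bound in \eqref{eq:value}. For $J=\Jlr$, it also lets us take $\gamma'=2\eps$ in Lemma~\ref{lem:key}, which gives \eqref{eq:main}.
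\end{proof}

\begin{proof}[Proof of part (b)]
Let $w$ be any column that agrees with $u^*$, and let $\mu=E^\top w$. Then $w^\top HJ^*=\mu^\top J^*$. Hence every $J\in\F$ has $\mu^\top J\ge\mu^\top J^*$, and so $\av{\bar J-J}{\mu}\le\eps$. As $\bar J-J\in V$, \eqref{eq:coverf} gives $M_\sigma(\bar J-J)\le\eps$. Therefore $M_\sigma(J^*-J)\le2\eps$, which proves $\delta_\sigma\le2\eps$.

For \eqref{eq:maincover}, put $f=\bar J-\Jlr\in V$ and $t=M(f)$, and suppose that $t>0$. Then $J^*\le\Jlr+(t+\eps)\psi$. For $w$ and $\mu$ as above, feasibility and \eqref{eq:shift} give
\[
\mu^\top\Jlr\ge w^\top H\Jlr\ge\mu^\top J^*-\beta(t+\eps)\mu^\top\psi.
\]
Hence $\av{f}{\mu}\le\beta t+(1+\beta)\eps$. By \eqref{eq:coverf}, condition \eqref{eq:self} holds with $\gamma=(1+\beta)\eps$. By Lemma~\ref{lem:feas}, we may also take $\gamma'=(1+\beta)\eps$. Lemma~\ref{lem:key} and the triangle inequality now give
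\[
\frac{\norm{J^*-\Jlr}_{1,c}}{c^\top\psi}\le\frac{(2+\kappa)(1+\beta)}{\sigma-\beta}\,\eps+\eps=\frac{4+2\beta\kappa}{\sigma-\beta}\,\eps,
\]
where the last step uses $\sigma-\beta=(2-\kappa)(1-\beta)$.
\end{proof}

\begin{proof}[Proof of part (c)]
Let $\eta\in(0,1)$. For the first family put $\zeta=-1$. For the second put $\zeta=1$ and $\gamma=0$. The basis is $\{\one,\varphi\}$. There are two actions, which share a deterministic transition matrix $P$. The table defines $P$, $\varphi$, $c$ and a vector $v$.
\[
\begin{array}{c|ccccc}
s&1&2&3&4&5\\\hline
\text{next state}&1&1&4&4&5\\
\varphi(s)&1&\sigma&-\eta&-\eta&-1/\eta\\
c(s)&1/(1+\eta)&0&0&0&\eta/(1+\eta)\\
v(s)&\zeta\eps&-\eps&\eps&-\eps&-\eps
\end{array}
\]
The rewards are $g_2=\frac12\one+v-\alpha Pv$ and $g_1=g_2-\gamma e_2$, and they lie in $[0,1]$. The Bellman equation gives $J^*=\frac1{2(1-\alpha)}\one+v$. The approximation error is exactly $\eps$, because states $3$ and $4$ have the same features. Let $W$ keep the three constraints of action $1$ at states $2$, $3$ and $5$.

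Write a general element of $V$ as $J=\big(\frac1{2(1-\alpha)}+y\big)\one-\lambda\varphi$, and let $\Delta=J-J^*=y\one-\lambda\varphi-v$. Since $c^\top\varphi=0$, the LRALP minimizes $y$. Its constraints are $\Delta(2)\ge\alpha\Delta(1)-\gamma$, $\Delta(3)\ge\alpha\Delta(4)$ and $\Delta(5)\ge0$, that is,
\[
(1-\alpha)y\ge(\sigma-\alpha)\lambda-(1+\alpha\zeta)\eps-\gamma,\qquad
y\ge b-\eta\lambda,\qquad y+\lambda/\eta+\eps\ge0.
\]
The first lower bound on $y$ is strictly increasing in $\lambda$, and the second is strictly decreasing. They meet at
\[
\lambda_\eta=\frac{(2+\alpha+\alpha\zeta)\eps+\gamma}{\sigma-\alpha+(1-\alpha)\eta}\ge0,\qquad y_\eta=b-\eta\lambda_\eta.
\]
This point satisfies the third constraint, because $y_\eta+\lambda_\eta/\eta\ge b\ge0$. So it is the unique solution. Its error is at least $c(5)\Delta(5)-c(1)\Delta(1)$, which tends to $2\lambda_0-b+\zeta\eps$ as $\eta\to0$. Using $\sigma-\alpha=(2-\kappa)(1-\alpha)$, this limit equals
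\begin{align*}
\frac{4\eps+2\gamma}{\sigma-\alpha}-\frac{2\eps}{1-\alpha}&=\frac{2(\kappa\eps+\gamma)}{\sigma-\alpha}&&\text{in the first family,}\\
\frac{4(1+\alpha)\eps}{\sigma-\alpha}-\frac{2\alpha\eps}{1-\alpha}&=\frac{2(2+\alpha\kappa)\eps}{\sigma-\alpha}&&\text{in the second.}
\end{align*}
Parts (a) and (b) give the matching upper bounds, once we check their hypotheses.

In the first family, let $L(x)=y+\eps-\lambda x$. Then $\Delta(s)=L(\varphi(s))$ for $s\ne3$, $\Delta(3)=L(-\eta)-2\eps$, and $c^\top\Delta=L(0)$. If $J\in\F$, then $\Delta(2)\ge-\gamma$, $\Delta(3)\ge0$ and $\Delta(5)\ge0$. Since $L$ is affine, it follows that $L\ge-\gamma$ on $[-1/\eta,\sigma]$. The quantity $\sigma\Delta(s)+(1-\sigma)c^\top\Delta$ equals $L(\sigma\varphi(s))$ for $s\ne3$, and is at least $(1-\sigma)L(0)$ for $s=3$. In both cases it is at least $-\gamma$. Hence $\delta_\sigma\le\gamma$.

In the second family the two actions coincide, and we delete action $2$. Then $W$ selects $\{2,3,5\}$. In the coordinate $\varphi$, the shrunken feature hull is $[-\sigma/\eta,\sigma]$ and the hull of the selected states is $[-1/\eta,\sigma]$. So $W$ is a $\sigma$-cover.
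\end{proof}

\section{Numerical Illustration}
We evaluate the bounds for a single queue with states $\{0,\dots,S-1\}$ and basis $1,s,s^2$, where a conic cover needs all $S$ states. The numbers below come from closed-form calculations, not from simulation. Let $\psi=\one$ and let $c$ be uniform. Let $\S_0$ consist of the state $S-1$ and the states that are multiples of a spacing $h$.

The point $\sigma z(e_s)+(1-\sigma)z(c)$ lists the moments of the distribution $\sigma e_s+(1-\sigma)c$, whose variance is at least $(1-\sigma)(S^2-1)/12$. The hull of the selected states is the region between the piecewise linear interpolant of $x^2$ on $\S_0$ and the chord that joins its two ends. Every moment vector lies on or below this chord, and the interpolant exceeds $x^2$ by at most $h^2/4$. So we have a $\sigma$-cover, with no change of the objective, whenever
\[
h^2\le(1-\sigma)(S^2-1)/3.
\]

Take $S=1000$ and $\alpha=0.999$, the values used in the experiment of \cite{LBS}.
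\begin{itemize}
\item Spacing $h=12$ keeps $85$ states and allows $\sigma=(1+\alpha)/2$. Then \eqref{eq:maincover} gives $\norm{J^*-\Jlr}_{1,c}\le14\eps/(1-\alpha)$.
\item Spacing $h=18$ keeps $57$ states and gives an $\alpha$-cover. The optimal value is within $2\eps/(1-\alpha)$ of $c^\top J^*$.
\item Spacing $h=20$ keeps $51$ states and does not give an $\alpha$-cover. Indeed, $q(s)=(s-490)^2$ is at least $100$ on $\S_0$, while $(1-\alpha)c^\top q<84$. By Theorem~\ref{thm:nec}, the LRALP is unbounded for some MDP on these states (not necessarily a queue) with $\eps=0$.
\end{itemize}
The bound \eqref{eq:old} is infinite in all three cases. For $S=10^6$ and the same $\alpha$, spacing $h=12909$ gives the first guarantee with $79$ states.

\section{Conclusion}
We showed that the worst-case accuracy of the LRALP is decided by whether its constraints cover the feature hull shrunk by the discount factor. We found the optimal constants in the error bound and the worst-case order of the number of constraints. Three limitations remain. The converse results concern $\psi=\one$ and a matrix $W$ fixed before the MDP is seen, so known structure in the transitions may permit smaller relaxations. The set $\S_0$ of Theorem~\ref{thm:size} is built once for a given basis, $\psi$ and $\beta$, but we do not bound the cost of building it. Finally, we do not know the best power of $1/(1-\beta)$ for polynomial bases in two or more variables.

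\begin{thebibliography}{99}
\bibitem{Puter} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{SchSei} P.~J. Schweitzer and A.~Seidmann, ``Generalized polynomial approximations in Markovian decision processes,'' \emph{J. Math. Anal. Appl.}, vol.~110, pp.~568--582, 1985.
\bibitem{ALP} D.~P. de Farias and B.~Van Roy, ``The linear programming approach to approximate dynamic programming,'' \emph{Oper. Res.}, vol.~51, pp.~850--865, 2003.
\bibitem{CS} D.~P. de Farias and B.~Van Roy, ``On constraint sampling in the linear programming approach to approximate dynamic programming,'' \emph{Math. Oper. Res.}, vol.~29, pp.~462--478, 2004.
\bibitem{LBS} C.~Lakshminarayanan, S.~Bhatnagar and C.~Szepesv\'ari, ``A linearly relaxed approximate linear program for Markov decision processes,'' \emph{IEEE Trans. Automat. Control}, vol.~63, 2018. Statements are quoted from arXiv:1704.02544.
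\bibitem{SS} R.~Shariff and C.~Szepesv\'ari, ``Efficient planning in large MDPs with weak linear function approximation,'' in \emph{NeurIPS}, 2020. arXiv:2007.06184.
\bibitem{NO} G.~Neu and N.~Okolo, ``Efficient global planning in large MDPs via stochastic primal-dual optimization,'' in \emph{ALT}, 2023. arXiv:2210.12057.
\bibitem{Zan} A.~Zanette, A.~Lazaric, M.~J. Kochenderfer and E.~Brunskill, ``Limiting extrapolation in linear approximate value iteration,'' in \emph{NeurIPS}, 2019.
\bibitem{Mar} A.~Martinelli, L.~Pezzetti, N.~Schmid, F.~D\"orfler and J.~Lygeros, ``Bounded linear programs for data-driven optimal control via moment-matching,'' arXiv:2608.24709, 2026.
\bibitem{Wei} G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang and C.~Szepesv\'ari, ``On query-efficient planning in MDPs under linear realizability of the optimal state-value function,'' in \emph{COLT}, 2021.
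\bibitem{NNR} M.~Nasz\'odi, F.~Nazarov and D.~Ryabogin, ``Fine approximation of convex bodies by polytopes,'' \emph{Amer. J. Math.}, vol.~142, 2020. arXiv:1705.01867.
\bibitem{War} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, pp.~167--178, 1968.
\bibitem{Dud} R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol.~10, pp.~227--236, 1974.
\end{thebibliography}
\end{document}
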